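\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Why Does an Image Contain $n^2/r^2$ Independent Samples? A Short Proof by Exact Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Young recently gave upper and lower generalization bounds that place the effective sample size of an $n\times n$ image, drawn from a stationary $\beta$-mixing field of range $r$, at $n^2/r^2$ up to logarithms. We give a short, elementary proof of both bounds. Under Young's hypotheses, the pixels of a grid with spacing $O(r)$ are exactly independent. This is a version of a zero--one law of Bradley, and we derive it from Chebyshev's inequality. The upper bound then becomes the textbook bound for i.i.d.\ data, with no coupling, pseudo-dimension or optimization of blocks, and it improves by a logarithmic factor. The lower bound, with its constant $1/12$, follows from a count of tiles and the Cauchy--Schwarz inequality.
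\end{abstract}

\section{Introduction}
\label{sec:intro}

Nearby pixels of a satellite image tend to resemble one another, so the pixel count overstates the evidence available for training or testing a classifier. Young~\cite{young} quantified the loss for stationary fields whose $\beta$-mixing coefficient decays exponentially on a scale of $r$ pixels. For a class of VC dimension $d$ and an $n\times n$ image, all risks can be estimated to within $r\sqrt d/n$ times logarithmic factors, and no learner can guarantee an expected excess risk below $r\sqrt d/(12n)$.

The usual route to such an upper bound is the blocking method of Yu~\cite{yu}; see also Barrera and Gobet~\cite{barrera}. Young follows it by coupling blocks to independent copies, bounding the pseudo-dimension of block averages, and tuning the geometry to balance coupling error against sampling error. A separate line of work concerns the mixing condition itself. Bradley~\cite{bradley89} showed that a stationary planar field that is $\beta$-mixing over index sets of unrestricted size has a finite range of dependence. This result usually serves as a warning about definitions~\cite{bradley05,kurisu}. Lower bounds for i.i.d.\ classification come from averaging over a hypercube of distributions, as in Assouad's method~\cite{tsybakov}, and Kontorovich and Pinelis~\cite{kp} found their sharp constant.

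We use Bradley's phenomenon to remove the approximation from the proof. One lemma, proved from scratch in a form that allows Young's latent alignment, shows that the image contains an i.i.d.\ sample of size $\Omega(n^2/r^2)$. There is then no second error term and nothing to balance. For the lower bound we keep Young's random tiling and carry out the classical hypercube argument directly, without relative entropy or Pinsker's inequality. The only learning-theoretic result that the two proofs take on trust is Sauer's lemma.

\section{Setup}
\label{sec:setup}

We work in the model of~\cite[Sec.~II]{young}. The pairs $Z_s=(X_s,Y_s)\in\mathcal X\times\{1,\dots,K\}$, $s\in\mathbb Z^2$, form a strictly stationary field, and the image is its restriction to $\Lambda_n=\{1,\dots,n\}^2$. Distances are in the $\ell_\infty$ norm, and $\sigma_S$ is the $\sigma$-field generated by $(Z_s)_{s\in S}$.

\begin{definition}[Mixing with latent alignment~\cite{young}]
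\label{def:mixing}
An alignment is a finite-valued random variable $\tau$ such that every $Z_s$ has the same law $\mu$ under every $P_t=P(\,\cdot\mid\tau=t)$. Its mixing coefficient is
\[
\beta(g)=\sup_{t,S,T}\ \E_t\sup_{B\in\sigma_T}\bigl|P_t(B\mid\sigma_S)-P_t(B)\bigr|,
\]
where $S,T\subset\mathbb Z^2$ range over finite sets at distance at least $g$.
\end{definition}

We use the definition in the following form. For such $S$ and $T$, let $U$ and $V$ be finite-valued and measurable for $\sigma_S$ and $\sigma_T$ respectively. Under $P_t$, let $V'$ be a copy of $V$ independent of $U$. Then, for $0\le f\le1$,
\begin{equation}
\label{eq:beta}
\bigl|\E_t f(U,V)-\E_t f(U,V')\bigr|\le\beta(g).
\end{equation}
For an indicator $f$ this follows by conditioning on $\sigma_S$, and every $f$ is an average of indicators. In particular, $|\Cov_t(U,V)|\le\beta(g)$ when $U$ and $V$ each take values in an interval of length one.

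Let $\mathcal H$ be a class of classifiers of VC dimension $d$, with loss $\ell(h,s)=\mathbf 1[h(X_s)\ne Y_s]$ and risk $R(h)=\E\,\ell(h,s)$.\footnote{For $K>2$ we read ``VC dimension'' as the proofs in~\cite{young} do. The upper bound uses that the error sets $\{(x,y):h(x)\ne y\}$ have VC dimension at most $d$. The lower bound uses $d$ points on which $\mathcal H$ realizes every pattern of two fixed labels. For $K=2$ both follow from the usual definition. Suprema over $\mathcal H$ are assumed measurable.} We exclude the degenerate cases $d=0$ and $n=1$. If $\hat R$ is the empirical risk on $m$ i.i.d.\ draws from $\mu$, the Vapnik--Chervonenkis inequality~\cite{vc} gives
\begin{equation}
\label{eq:vc}
P\Bigl(\sup_{h\in\mathcal H}|R(h)-\hat R(h)|>\epsilon\Bigr)\le 2(2m+1)^d e^{-m\epsilon^2/2}.
\end{equation}
The appendix contains the short standard proof of this form.

\section{Upper Bound}
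\label{sec:upper}

Suppose that a pixel had some slight correlation with a set of pixels at distance $g$. By stationarity the same correlation would recur all over the plane, and averaging over many distant repetitions would detect it almost with certainty. Definition~\ref{def:mixing} lets us gather all the repetitions into one pair of sets, so $\beta(g)$ would equal one. Any smaller value of $\beta(g)$ therefore forces independence. For constant $\tau$, this conclusion and the idea behind it are Bradley's~\cite{bradley89}.

\begin{lemma}[Exact independence]
\label{lem:indep}
Suppose that $\beta(k)\to0$ as $k\to\infty$, and that $\beta(g)<1$. If $u$ is at distance at least $g$ from a finite set $S$, then $Z_u$ is independent of $\sigma_S$. Consequently, pixels at mutual distance at least $g$ are i.i.d.\ with law $\mu$.
\end{lemma}

\begin{proof}
If not, there are measurable sets $A,B$ for which
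\[
\xi=\mathbf 1[(Z_s)_{s\in S}\in A],\qquad \eta=\mathbf 1[Z_u\in B]-\mu(B)
\]
satisfy $c:=\E[\xi\eta]>0$ (complement $B$ if necessary). For an integer $k\ge g$, take $k$ translates of $S\cup\{u\}$ at mutual distance at least $k$, and let $(\xi_i,\eta_i)$ be the pair $(\xi,\eta)$ read on the $i$th translate. By stationarity $W=\frac1k\sum_i\xi_i\eta_i$ has mean $c$, so $\E_tW\ge c$ for some $t$. Under this $P_t$, let $(\eta_i')_i$ be an independent copy of the vector $(\eta_i)_i$. Each $\eta_i$ is centered under $P_t$, so $W'=\frac1k\sum_i\xi_i\eta_i'$ has mean zero.

For $i\ne j$, both $\Cov_t(\xi_i\eta_i,\xi_j\eta_j)$ and
\[
\Cov_t(\xi_i\eta_i',\xi_j\eta_j')=\E_t[\xi_i\xi_j]\Cov_t(\eta_i,\eta_j)
\]
are at most $\beta(k)$. Hence $W$ and $W'$ have variance at most $v_k=1/k+\beta(k)$. Every translate of $S$ is at distance at least $g$ from every translate of $u$, so \eqref{eq:beta} applies to the vectors $(\xi_i)_i$ and $(\eta_i)_i$. With Chebyshev's inequality it gives
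\[
\beta(g)\ge P_t(W>\tfrac c2)-P_t(W'>\tfrac c2)\ge1-8v_k/c^2 .
\]
Letting $k\to\infty$ contradicts $\beta(g)<1$. The last claim follows by adding one pixel at a time.
\end{proof}

With block side $1$ and gap $p-1$, the block estimator of~\cite{young} is the average loss on a grid of $m=\lfloor n/p\rfloor^2$ pixels:
\[
\hat R_{\mathrm{block}}(h)=\frac1m\sum_{0\le i,j<\lfloor n/p\rfloor}\ell\bigl(h,(ip+1,jp+1)\bigr).
\]

\begin{theorem}[Upper bound]
\label{thm:upper}
Assume $\beta(g)\le c_0e^{-c_1g/r}$, where $c_0,c_1>0$ and $r\ge1$. Put
\[
\lambda=\frac{\max(0,\log c_0)}{c_1},\quad q=2+\lfloor\lambda r\rfloor,\quad p=\min(q,n).
\]
For every $\delta\in(0,1)$, the deviation $\Delta=\sup_{h\in\mathcal H}|R(h)-\hat R_{\mathrm{block}}(h)|$ satisfies, with probability at least $1-\delta$,
\begin{align}
\Delta&\le5(2+\lambda)\,\frac rn\sqrt{d\log n+\log(1/\delta)}\label{eq:new}\\
&\le8(2+\lambda)\,\frac{r\log(n/\delta)}{n}\sqrt{d\log n}.\label{eq:old}
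\end{align}
\end{theorem}

The bound \eqref{eq:old} is Theorem~1 of~\cite{young}, with $C_1=8(2+\lambda)$.

\begin{proof}
Since $q>\lambda r$, we have $\beta(q)<1$. The grid has spacing $q$ or consists of one pixel, so it is an i.i.d.\ sample by Lemma~\ref{lem:indep}. As $2\le p\le n$, its size obeys $n^2/(4p^2)\le m\le n^2/4$, and $2(2m+1)^d\le(n^2+2)^d\le n^{3d}$. By \eqref{eq:vc}, with probability at least $1-\delta$,
\[
\Delta^2\le\frac{2\log(n^{3d}/\delta)}{m}\le\frac{24p^2}{n^2}\bigl(d\log n+\log(1/\delta)\bigr).
\]
This gives \eqref{eq:new}, because $p\le(2+\lambda)r$. For \eqref{eq:old}, use $d\log n+\log(1/\delta)\le d\log(n/\delta)$ and $\sqrt{\log(n/\delta)\log n}\ge\log2>5/8$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

Young's hard instance is constant on the tiles of a randomly shifted grid. Each tile reports one toss of one of $d$ slightly biased coins, and the learner must guess the direction of every bias. We bound the error for each coin from below by a linear function of the number of its tosses. After summing over the coins, only the expected number of tiles matters, and this can be computed exactly. The Cauchy--Schwarz step below is Le Cam's; see~\cite[Ch.~2]{tsybakov}.

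\begin{theorem}[Minimax lower bound]
\label{thm:lower}
Let $r\ge1$ and $n\ge2r\sqrt d$. There is a finite family of strictly stationary fields, each satisfying Definition~\ref{def:mixing} with $\beta(g)=0$ for $g\ge r$, such that every learner $\hat h$ observing $\Lambda_n$ has
\[
\max_P\ \E\bigl[R(\hat h)-R(h_P^*)\bigr]\ge\frac1{12}\,\frac{r\sqrt d}{n}.
\]
Here $P$ ranges over the family and $h_P^*$ minimizes the risk in $\mathcal H$. The learner may be randomized and need not take values in~$\mathcal H$.
\end{theorem}

This is Theorem~2 of~\cite{young}.

\begin{proof}
Let $z_1,\dots,z_d$ be shattered using two labels, which we call $\pm1$. Put $\theta=r\sqrt d/(3n)\le1/6$ and $L=\lceil r\rceil$.

\textit{Step 1: Tiles.} For $b\in\{\pm1\}^d$, let $(M_k)_{k\in\mathbb Z^2}$ be i.i.d., equal to $(z_j,y)$ with probability $(1+\theta b_jy)/(2d)$ for $y=\pm1$. Take an independent $\tau$ uniform on $\{0,\dots,L-1\}^2$, and set $Z_s=M_{\lfloor(s+\tau)/L\rfloor}$, rounding each coordinate. A translation only shifts $\tau$ modulo $L$ and reindexes the $M_k$, so the field is stationary. Given $\tau$, every $Z_s$ has the law of $M_0$. Sets at distance at least $r$, hence at least $L$, share no tile, so $\beta(g)=0$ for $g\ge r$.

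Let $N$ be the number of tiles meeting $\Lambda_n$. Each of the $n-1$ pairs of adjacent columns is split by a tile boundary with probability $1/L$. The same holds for rows, independently of the columns. Since $n\ge2r$,
\begin{equation}
\label{eq:tiles}
\E N=\Bigl(1+\frac{n-1}{L}\Bigr)^2\le\Bigl(\frac{3n}{2r}\Bigr)^2=\frac{d}{4\theta^2}.
\end{equation}

\textit{Step 2: One coin.} Draw $b$ uniformly, fix $j$, and let $N_j$ of the $N$ tiles have feature $z_j$. Condition on $\tau$, all features, the signs $b_i$ with $i\ne j$, the labels of tiles with other features, and the learner's randomness. These are jointly independent of $b_j$. Now $\hat h(z_j)$ is a function of the remaining labels $y\in\{\pm1\}^{N_j}$, whose law given $b_j=\pm1$ is $\pi_\pm(y)=\prod_i\frac{1\pm\theta y_i}{2}$. Put
\[
\rho=\sum_y\sqrt{\pi_+(y)\pi_-(y)}=(1-\theta^2)^{N_j/2}.
\]
Factoring $\pi_+-\pi_-$ as a difference of squares and applying Cauchy--Schwarz gives
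\begin{align*}
\|\pi_+-\pi_-\|_1&\le\sqrt{(2-2\rho)(2+2\rho)}\\
&\le2\theta\sqrt{N_j}\le\tfrac12+2\theta^2N_j .
\end{align*}
For each $y$ the learner is wrong for at least one value of $b_j$. The conditional probability that $\hat h(z_j)\ne b_j$ is therefore at least
\[
\tfrac12\sum_y\min(\pi_+,\pi_-)=\tfrac12-\tfrac14\|\pi_+-\pi_-\|_1\ge\tfrac38-\tfrac12\theta^2N_j .
\]

\textit{Step 3: Summation.} By shattering, $h_P^*(z_j)=b_j$ for all $j$, and any other prediction at $z_j$ adds at least $\theta/d$ to the risk. Since $\sum_jN_j=N$, Step~2 and \eqref{eq:tiles} yield
\[
\E\bigl[R(\hat h)-R(h_P^*)\bigr]\ge\frac\theta d\Bigl(\frac{3d}8-\frac{\theta^2\,\E N}{2}\Bigr)\ge\frac\theta4=\frac{r\sqrt d}{12n}.
\]
The left side is an average over $b$, so the bound holds for some~$b$.
\end{proof}

These fields satisfy the hypothesis of Theorem~\ref{thm:upper} whenever $c_0\ge e^{c_1}$. This completes the proof of the main result of~\cite{young}.

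\begin{remark}[Removing the last logarithm]
For i.i.d.\ samples, chaining gives $\E\sup_h|R(h)-\hat R(h)|\le C\sqrt{d/m}$ with $C$ universal~\cite[Thm.~8.3.23]{vershynin}. This applies to our grid, so minimizing $\hat R_{\mathrm{block}}$ has expected excess risk at most $2\E\Delta\le4C(2+\lambda)r\sqrt d/n$. For $c_0\ge e^{c_1}$ and $n\ge2r\sqrt d$, the minimax rate is thus $\Theta(r\sqrt d/n)$, with constants depending only on $c_0$ and $c_1$.
\end{remark}

\section{Extension to Anisotropic Fields}
\label{sec:extensions}

Given directional ranges $r_1,r_2\ge1$, measure distance in the norm $(v_1^2/r_1^2+v_2^2/r_2^2)^{1/2}$ and assume $\beta(g)\le c_0e^{-c_1g}$. The proof of Lemma~\ref{lem:indep} works for any norm. Use the spacing $p_k=\min(2+\lfloor\lambda r_k\rfloor,n)$ along axis $k$. Distinct grid pixels are then more than $\lambda$ apart, hence i.i.d., and their number lies between $n^2/(4p_1p_2)$ and $n^2/4$. Theorem~\ref{thm:upper} follows with $\sqrt{r_1r_2}$ in place of $r$.

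For the lower bound, let $n\ge2\max(r_1,r_2)\sqrt d$ and use $\lceil r_1\rceil\times\lceil r_2\rceil$ tiles. Then $\beta(g)=0$ for $g\ge\sqrt2$, and $\E N\le9n^2/(4r_1r_2)$. Steps~2 and~3 with $\theta=\sqrt{r_1r_2d}/(3n)$ give the bound $\sqrt{r_1r_2d}/(12n)$.

\section{Implications for Spatial Cross-Validation}
\label{sec:cv}

Young's holdout guarantee uses a separation of order $r\log n$. In the same model, the separation $q=O(r)$ suffices for every image size and confidence level.

\begin{corollary}[Exact holdout distribution]
In the setting of Theorem~\ref{thm:upper}, train $\hat h$ on a fixed finite set $S$. Fix $m$ test pixels at distance at least $q$ from $S$ and from one another. Given the training data and $\hat h$, the number of test errors has law $\mathrm{Binomial}(m,R(\hat h))$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:indep} to each test pixel in turn, adding the earlier ones to $S$. The test pixels are then i.i.d.\ with law $\mu$ and independent of $\sigma_S$.
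\end{proof}

\section{Discussion}
\label{sec:discussion}

The shorter argument also settles two points in the original proofs. First, coupling requires a gap of order $r\log(n/\delta)$. With that gap, the tail bound in~\cite{young} yields \eqref{eq:old} with an extra term $\log(1/\delta)$ under the square root, which can be absorbed only when $\log(1/\delta)=O(d\log n)$. Our grid does not depend on $\delta$, and it gives the stated bound for all $\delta$. Second, the original lower bound uses $N\le n^2/r^2$, which can fail when the image border cuts through tiles. Equation~\eqref{eq:tiles} counts those tiles and allows noninteger $r$, at no cost in the constant.

Lemma~\ref{lem:indep} adds no assumption to the model, but it shows how strong the model is. A field whose covariance is nonzero at arbitrarily large lags cannot have $\beta(g)\to0$ in the sense of Definition~\ref{def:mixing}. In particular, the Gaussian field with exponential covariance, offered as an example in~\cite{young}, does not satisfy the hypothesis of the upper bound.

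Our proof uses two features of Young's setup: the field is stationary on all of $\mathbb Z^2$, and $\beta$ places no limit on the sizes of the two sets. For a field defined only on a bounded region, as in Young's piecewise stationary extension, or for coefficients that depend on set size~\cite{bradley05}, blocking remains the appropriate tool. We make no claim about those settings. The design of cross-validation folds under dependence is a further question, taken up in~\cite{folds}.

\section{Conclusion}

In Young's model, an $n\times n$ image contains a grid of $\Omega(n^2/r^2)$ exactly independent pixels, and a randomly tiled image contains only $O(n^2/r^2)$ independent draws. These two counts give the upper and lower bounds by elementary means.

\appendix[A Primer on the I.I.D.\ Bound]

We recall the classical symmetrization proof of \eqref{eq:vc}. Sauer's lemma~\cite{sauer} states that a class of sets of VC dimension at most $d$ has at most $\sum_{j\le d}\binom kj\le(k+1)^d$ traces on any $k$ points.

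Write $\Delta=\sup_h|R(h)-\hat R(h)|$ and draw a second, independent sample of size $m$. Let $D_i(h)\in[-1,1]$ be the loss of $h$ on the $i$th point of the first sample minus its loss on the $i$th point of the second. Exchanging these two points negates $D_i$ and preserves the joint law. So, for independent uniform signs $\omega_i$ and any $\epsilon>0$, Jensen's inequality gives
\[
\E e^{\epsilon m\Delta}\le\E\sup_he^{\epsilon|\sum_iD_i(h)|}=\E\sup_he^{\epsilon|\sum_i\omega_iD_i(h)|}.
\]
Given both samples, the vector $(D_i(h))_i$ takes at most $(2m+1)^d$ values. Bound the supremum by the sum over these values. Each term has expectation over the signs at most $2(\cosh\epsilon)^m\le2e^{m\epsilon^2/2}$. Markov's inequality now gives
\[
P(\Delta>\epsilon)\le e^{-m\epsilon^2}\,\E e^{\epsilon m\Delta}\le2(2m+1)^de^{-m\epsilon^2/2}.
\]

\end{document}
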